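# Local Model Reconstruction for Federated Regression Tasks: A Corrected Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated least squares regression, an eavesdropper can estimate a client's optimal local model from the messages she exchanges with the server. The main theorem of Diana et al. (2025) states that the error of their estimator decays as $n^{-1/2}$ in the number $n$ of inspected rounds. However, this statement cannot be proved at full strength, because it is false: we give an instance that meets all its assumptions and on which the error converges to $2/5$. In this paper, we prove a corrected theorem for the same estimator, using one linear identity and one norm bound. The corrected bound has two terms. The first is the claimed rate, improved by a factor equal to the dimension $d$. The second is a bias that does not depend on $n$ and is tight up to an absolute constant. The claimed bound follows whenever $n\le d^3$, and on a longer range when the noise is small. Finally, one extra projection removes the bias under a suitable conditioning assumption.

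## 1 Introduction

In federated learning (FL), clients keep their data and share only model updates (McMahan et al. 2017). These updates can still reveal the model that a client would have trained alone (Driouich et al. 2022), and this *optimal local model* can in turn expose her sensitive attributes (Diana et al. 2025). For least squares regression, Diana et al. reconstruct it through a single linear regression on the eavesdropped messages. Their Theorem 1 asserts that the error vanishes as more rounds are inspected.

However, the regressors in this attack are the client's own noisy updates, and the published proof treats them as independent of the noise. We show that this affects the statement as well as the proof. We therefore do not prove the theorem as stated. We refute it and give a short proof of a corrected version.

The proof rests on one observation. The reconstructed model is an affine combination of the server's models, whose weights cancel the client's updates. Its error is then, up to a fixed matrix, the same combination of the noise vectors.

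Our contributions are the following:

- We give a counterexample to Theorem 1 of Diana et al. (Sec. 3).
- We prove a corrected bound for the same attack, valid for every $n>d$, and show that its additional term is tight (Sec. 4.1).
- We show that a projected version of the attack achieves the claimed rate, improved by a factor $d$, under a modified conditioning assumption (Sec. 4.2).

The proofs use no result of Diana et al. and no regression theorem.

## 2 Preliminaries

### 2.1 Federated Least Squares Regression

The targeted client $c$ holds a design matrix $\mathbf x_c\in\mathbb R^{S_c\times d}$ and labels $\mathbf y_c$. Her loss $\mathcal L_c(\theta)=\|\mathbf x_c\theta-\mathbf y_c\|^2/S_c$ is minimized at $\theta_c^*$. Its gradient is $\frac{2}{S_c}\mathbf H(\theta-\theta_c^*)$, where $\mathbf H=\mathbf x_c^T\mathbf x_c$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

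Under FedAvg with batch size $B$ and $E$ local epochs, she receives a model $\theta^t$. She takes $K=E\lceil S_c/B\rceil$ stochastic gradient steps with learning rate $\eta$ and returns $\theta_c^t(K)$. Let $\mathbf e_{t,k}$ be the stochastic gradient minus the true gradient at step $k$, and set

$$\mathbf A=\mathbf I-\tfrac{2\eta}{S_c}\mathbf H,\qquad \mathbf W=\mathbf I-\mathbf A^K,\qquad w=\lambda_{\min}(\mathbf W).$$

Step $k$ maps $\theta-\theta_c^*$ to $\mathbf A(\theta-\theta_c^*)-\eta\,\mathbf e_{t,k}$. Hence the update $\mathbf u_t=\theta^t-\theta_c^t(K)$ satisfies

$$\mathbf u_t=\mathbf W(\theta^t-\theta_c^*)+\xi_t,\qquad \xi_t=\eta\sum_{k=1}^K\mathbf A^{K-k}\mathbf e_{t,k}.\tag{1}$$

### 2.2 Threat Model

The adversary is passive. He sees the pairs $(\theta^t,\theta_c^t(K))$ in $n>d$ rounds fixed in advance, which we number $1,\dots,n$. Let $\Theta_{\rm in}\in\mathbb R^{n\times d}$ have rows $(\theta^t)^T$, and let $\Theta_{\rm out}\in\mathbb R^{n\times(d+1)}$ have rows $(\mathbf u_t^T,1)$. He does not see the noise matrix $\Xi\in\mathbb R^{n\times d}$, whose rows are $\xi_t^T$.

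### 2.3 Local Model Reconstruction for FL

**Existing Attack and Claimed Guarantee.** Driouich et al. (2022) studied local model reconstruction and stated a related error bound, which we do not examine here. Algorithm 2 of Diana et al. (2025) returns

$$(\hat\theta_c^*)^T=\text{last row of }(\Theta_{\rm out}^T\Theta_{\rm out})^\dagger\,\Theta_{\rm out}^T\Theta_{\rm in}.\tag{2}$$

They analyze it under four assumptions, which we formalize as follows. Appendix A.1 compares this formulation with theirs.

1. The matrix $\mathbf x_c$ has rank $d$, and $0<\eta\le S_c/(2\lambda_{\max}(\mathbf H))$.
2. Given the past, each $\mathbf e_{t,k}$ has mean zero and satisfies $\mathbb E\exp(\mathbf e_{t,k}[i]^2/\sigma^2)\le\exp(1)$ for every coordinate $i$.
3. The server's models carry no information on the client's noise: Assumption 2 still holds if we also condition on $\Theta_{\rm in}$.
4. $\lambda_{\min}(\Theta_{\rm out}^T\Theta_{\rm out}/n)\ge\underline\lambda>0$.

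By Assumption 1, the eigenvalues of $\mathbf A$ lie in $[0,1)$, so $\|\mathbf A\|<1$ and $w>0$. We measure the noise through

$$\tau=\eta\sigma\sqrt{dK},\qquad \rho=\tau/\sqrt{\underline\lambda}.$$

In this notation, their Theorem 1 claims that, with probability at least $1-\delta$,

$$\|\hat\theta_c^*-\theta_c^*\|=\mathcal O\!\left(d\,\rho\,\sqrt{\frac{d+1+\ln(2d/\delta)}{n}}\right).\tag{3}$$

The last inequality of their proof shows that the $\mathcal O$ hides a factor $1/w$.

**Inverse Regression.** The estimator (2) is the intercept in the regression of $\theta^t$ on $\mathbf u_t$. In terms of empirical means and covariances, Assumption 4 lets us write it as

$$\hat\theta_c^*=\bar\theta-\mathbf C_{\theta u}\mathbf C_{uu}^{-1}\bar{\mathbf u}.\tag{4}$$

Regressing exact inputs on noisy outputs is the inverse method of calibration (Krutchkoff 1967), whose inconsistency is classical (Berkson 1969). Hirshberg (2021) gives finite-sample bounds for least squares with noisy regressors. A standard remedy is two-stage least squares, and Xia, Wainwright, and Newey (2024) give finite-sample bounds for instrumental variable estimators. We borrow both the diagnosis and the remedy from this literature. We are not aware of an earlier correction of (3).

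## 3 A Counterexample for Least Squares Regression

The published proof rewrites (1) as $\theta^t=\mathbf W^{-1}\mathbf u_t+\theta_c^*-\mathbf W^{-1}\xi_t$. It then applies a least squares bound for noise independent of the design. But the regressor $\mathbf u_t$ contains $\xi_t$. The next result shows that no other argument can establish (3).

**Proposition 1.** *There is a federated least squares regression that satisfies Assumptions 1–3, always satisfies Assumption 4 with $\underline\lambda=1/21$ for every $n>d$, and has $\|\hat\theta_c^*-\theta_c^*\|\to2/5$ almost surely. Hence (3) fails for every hidden constant that does not depend on $n$.*

*Proof.* The model is a single intercept, so $d=1$. Every client has two samples and uses $B=E=1$ and $\eta=1/2$, so Assumption 1 holds. At each step she draws one of her labels $y$ uniformly and independently. The stochastic gradient is $2(\theta-y)$, so the step replaces $\theta$ by $y$.

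The target $c$ has labels $-1$ and $1$. Then $\theta_c^*=0$, her gradient errors are independent and uniform on $\{-2,2\}$, and Assumption 2 holds with $\sigma=2$. In round $t$ she returns an independent uniform sign $y_t$.

Two other clients, $c_0$ and $c_4$, have both labels equal to $0$ and to $4$, respectively. The server selects one client per round, in the cyclic order $c_0,c,c_4,c$, and adopts the returned model. The target thus receives the deterministic sequence $0,4,0,4,\dots$, and Assumption 3 holds.

We have $u_t=\theta^t-y_t$. Rows $2j-1$ and $2j$ of $\Theta_{\rm out}$ are $(u,1)$ and $(u',1)$, with $u\in\{-1,1\}$ and $u'\in\{3,5\}$. Their contribution to $\Theta_{\rm out}^T\Theta_{\rm out}$ has determinant $(u-u')^2\ge4$ and trace at most $28$, so its smallest eigenvalue is at least $1/7$. Summing over the pairs gives

$$\lambda_{\min}(\Theta_{\rm out}^T\Theta_{\rm out})\ge\lfloor n/2\rfloor/7\ge n/21\qquad\text{for all }n\ge2.$$

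By the strong law of large numbers, $\bar\theta\to2$, $\bar u\to2$, $C_{\theta u}\to4$ and $C_{uu}\to5$. Then (4) gives $\hat\theta_c^*\to2-\frac45\cdot2=\frac25$, while the right side of (3) tends to zero for fixed $\delta$. ∎

The messages have the same law if the clients reshuffle their samples in each epoch. If the server selects one client uniformly at random in each round, the adversary obtains the same sequence by inspecting rounds in which $c$ follows $c_0$ and $c_4$ in turn. Copies of $c_0$ and $c_4$ can be added to make the number of clients as large as desired.

## 4 Reconstructing the Local Model in FL

We first bound the error of the existing attack (Sec. 4.1), and then modify the attack to remove its bias (Sec. 4.2). For $\delta\in(0,1)$, we write

$$\varepsilon=\sqrt{\frac{d+1+\ln(2/\delta)}{n}}.$$

### 4.1 Guarantees for the Existing Approach

Appendix A.1 gives the following theorem with explicit constants, together with its proof.

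**Theorem 1** (Informal statement). *Under Assumptions 1–4, with probability at least $1-\delta$, the estimator (2) satisfies*

$$\|\hat\theta_c^*-\theta_c^*\|=\mathcal O\!\left(\frac{\rho\,\varepsilon+\min\{\rho,\rho^2\}}{w}\right),\tag{5}$$

*where the hidden constant is absolute. In particular, the claimed bound (3) holds whenever*

$$n\,\min\{1,\rho^2\}\le d^2\big(d+1+\ln(2d/\delta)\big).\tag{6}$$

Condition (6) covers every $n\le d^3$ at any noise level. It also covers the choice $n=d+1$ made in the toy experiment of Diana et al.

The second term of (5) cannot be improved, whatever the dimension and the noise level. The proof is in Appendix A.2.

**Proposition 2.** *Let $d,E\ge1$ be integers, $w\in(0,1/2]$ and $\rho>0$. There are a client and a sequence of server models with these parameters such that Assumptions 1–3 hold and, almost surely, Assumption 4 holds for all large $n$ and*

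$$\lim_{n\to\infty}\|\hat\theta_c^*-\theta_c^*\|\ge\frac{\min\{\rho,\rho^2\}}{20\,w}.$$

### 4.2 Projected Approach

Let $\mathbf P$ be the orthogonal projector of $\mathbb R^n$ onto the span of the all-ones vector and the columns of $\Theta_{\rm in}$. By (1), the noiseless part of every column of $\Theta_{\rm out}$ lies in this space, so projecting discards only noise. This leads to Alg. 1, which is two-stage least squares with the server's models as instruments. It amounts to fitting an affine update map and finding its zero, which is the affine case of the heuristic of Driouich et al. (2022, Alg. 2).

> **Algorithm 1:** Projected reconstruction of the local model of client $c$
>
> **Input:** $\Theta_{\rm in}$ and $\Theta_{\rm out}$.
>
> 1. Compute $\mathbf P$ and set $\tilde\Theta_{\rm out}=\mathbf P\Theta_{\rm out}$.
> 2. Return $\tilde\theta_c^*$, given by (2) with $\tilde\Theta_{\rm out}$ in place of $\Theta_{\rm out}$.

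**Proposition 3.** *Under Assumptions 1–3, both statements below hold with probability at least $1-\delta$.*

*(a) If $\tilde\Theta_{\rm out}$ satisfies Assumption 4, then $\|\tilde\theta_c^*-\theta_c^*\|\le9\rho\varepsilon/w$.*

*(b) If $\Theta_{\rm out}$ satisfies Assumption 4, $\rho\le1/18$ and $n\ge\ln(2/\delta)$, then $\|\tilde\theta_c^*-\theta_c^*\|\le13\rho\varepsilon/w$.*

The proof is in Appendix A.3. There we also show that some change of hypothesis is needed: under Assumptions 1–4 alone, no estimator computed from the messages is consistent.

## 5 Discussion and Conclusions

The attack of Diana et al. obeys their bound in the range (6), but further eavesdropping need not drive its error to zero. Their exact recovery result for full-batch updates is unaffected. In that case $\Xi=0$, and identity (8) below gives $\hat\theta_c^*=\theta_c^*$ as soon as $\Theta_{\rm out}$ has full column rank.

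The bias should not be read as protection for the client, since Alg. 1 removes it when the server's models vary enough. Our analysis of Alg. 1 relies on Assumption 3, and we have not treated the case in which the client's noise feeds back into later server models.

## Appendix A: Theoretical Results

### A.1 Full statement and proof of Theorem 1

**Theorem 1.** *Let Assumptions 1–3 hold, and let $n>d$ and $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which Assumption 4 implies*

$$\|\hat\theta_c^*-\theta_c^*\|\le\frac{13\,\rho\,\varepsilon+162\min\{\rho,\rho^2\}}{w}.\tag{7}$$

*Under (6), this gives (3) with hidden constant $175/w$.*

We first comment on the assumptions.

- Diana et al. describe the noise as sub-Gaussian but print the moment condition without the square, which we restore. Their proof takes the errors of different steps to be centered and independent, a special case of Assumption 2. The coordinates of one error may depend on each other arbitrarily.
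- They word the third assumption as independence of each server model from the client's earlier stochastic gradients. We impose it jointly over the inspected rounds, as a fixed-design analysis requires. It is not needed for (3) when $n\le d^2(d+1+\ln(2d/\delta))$, because the bound by $\kappa$ below suffices there.
- They state the fourth assumption for all $n$. It can hold only for $n>d$, which is the range in their informal statement. It is an event, and we treat it as one.

The instance of Proposition 1 also meets their original wording of the first three assumptions.

*Proof.* Write $\mathbf Z=\Theta_{\rm out}$ and $\mathbf f=(0,\dots,0,1)^T\in\mathbb R^{d+1}$. Under Assumption 4, set $\mathbf q=(\mathbf Z^T\mathbf Z)^{-1}\mathbf f$ and $\mathbf a=\mathbf Z\mathbf q$. Then

$$\|\mathbf a\|^2=\mathbf f^T\mathbf q\le\|\mathbf q\|\le\frac1{n\underline\lambda}.$$

Definition (2) says that $\hat\theta_c^*=\sum_ta_t\theta^t$. The equality $\mathbf Z^T\mathbf a=\mathbf f$ says that $\sum_ta_t\mathbf u_t=0$ and $\sum_ta_t=1$. Summing (1) with the weights $a_t$ therefore gives

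$$\mathbf W(\hat\theta_c^*-\theta_c^*)=-\Xi^T\mathbf a.\tag{8}$$

Also by (1), the columns of $\mathbf Z-[\Xi\ \ \mathbf 0]$ lie in the range of the projector $\mathbf P$ of Sec. 4.2, so

$$(\mathbf I-\mathbf P)\mathbf Z=(\mathbf I-\mathbf P)[\Xi\ \ \mathbf 0].\tag{9}$$

Hence $\Xi^T\mathbf a=(\mathbf P\Xi)^T\mathbf a+\Xi^T(\mathbf I-\mathbf P)[\Xi\ \ \mathbf 0]\,\mathbf q$. We bound the right side of (8) once directly and once through this decomposition:

$$w\|\hat\theta_c^*-\theta_c^*\|\le\min\{\kappa,\ \kappa_P+\kappa^2\},\qquad \kappa=\frac{\|\Xi\|}{\sqrt{n\underline\lambda}},\quad\kappa_P=\frac{\|\mathbf P\Xi\|}{\sqrt{n\underline\lambda}}.\tag{10}$$

So far no probability has been used. We now apply Lemma 2 below to $\mathbf P$ and to $\mathbf I$, each with $\delta/2$. With probability at least $1-\delta$,

$$\kappa_P\le9\rho\varepsilon,\qquad\kappa\le9\rho\sqrt{1+\ln(2/\delta)/n}\le9\sqrt2\,\rho\max\{1,\varepsilon\}.\tag{11}$$

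If $\varepsilon\ge1$, the minimum in (10) is at most $\kappa\le13\rho\varepsilon$. Otherwise it is at most $\kappa_P+\min\{\kappa,\kappa^2\}\le9\rho\varepsilon+162\min\{\rho,\rho^2\}$. This proves (7).

Under (6), both $\varepsilon$ and $\min\{1,\rho\}$ are at most $d\sqrt{(d+1+\ln(2d/\delta))/n}$, which gives the last claim. ∎

The lemma follows the standard net argument for sub-Gaussian matrices (Vershynin 2018, Secs. 2.5 and 4.4). We give it in full.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $r\ge d$. Let $\mathbf Q$ be an orthogonal projector of $\mathbb R^n$, determined by $\Theta_{\rm in}$, of rank at most $r$. With probability at least $1-\delta$,*

$$\|\mathbf Q\Xi\|\le9\tau\sqrt{r+\ln(1/\delta)}.$$

*If $\mathbf Q$ is deterministic, Assumption 3 is not needed.*

*Proof.* If $\mathbf Q$ is random, we condition on $\Theta_{\rm in}$ throughout.

Take one error $\mathbf e=\mathbf e_{t,k}$ and a vector $\mathbf z$ with $\|\mathbf z\|\le1$, and put $X=\mathbf z^T\mathbf e/(\sigma\sqrt d)$. We have $X^2\le\frac1d\sum_i\mathbf e[i]^2/\sigma^2$. Given the past, $X$ is centered, and convexity gives $\mathbb E\exp(X^2)\le\exp(1)$. It follows that $\mathbb E\exp(sX)\le\exp(s^2)$ for every real $s$:

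- for $|s|\le1$, use $\exp(x)\le x+\exp(x^2)$ and Jensen's inequality;
- for $|s|>1$, use $sX\le(s^2+X^2)/2$ and Jensen's inequality.

For unit vectors $\mathbf b\in\mathbb R^n$ and $\mathbf v\in\mathbb R^d$, we have $\mathbf b^T\Xi\mathbf v=\eta\sum_{t,k}b_t(\mathbf A^{K-k}\mathbf v)^T\mathbf e_{t,k}$, with $\|\mathbf A^{K-k}\mathbf v\|\le1$. Applying the previous bound to each term, from the last to the first, gives

$$\mathbb E\exp(s\,\mathbf b^T\Xi\mathbf v)\le\exp\Big(s^2\eta^2\sigma^2d\sum_{t,k}b_t^2\Big)=\exp(s^2\tau^2).$$

For $L>0$, Markov's inequality with $s=\sqrt L/\tau$ then yields $\Pr(\mathbf b^T\Xi\mathbf v>2\tau\sqrt L)\le\exp(-L)$.

Choose maximal $\frac14$-separated subsets of the unit spheres of the range of $\mathbf Q$ and of $\mathbb R^d$. Comparing volumes shows that each has at most $9^r$ points. The norm $\|\mathbf Q\Xi\|$ is the maximum of $\mathbf b^T\Xi\mathbf v$ over the two spheres. Moving a maximizing pair to the nearest chosen points loses at most $\frac12\|\mathbf Q\Xi\|$. By a union bound, $\|\mathbf Q\Xi\|\le4\tau\sqrt L$ except with probability at most $9^{2r}\exp(-L)$. We conclude by taking $L=2r\ln9+\ln(1/\delta)$, since $4\sqrt{2\ln9}<9$. ∎

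### A.2 Proof of Proposition 2

*Proof.* Take $\mathbf X\in\mathbb R^{d\times d}$ with first column $\mathbf 1$ and $\mathbf X^T\mathbf X=d\,\mathbf I$. The client holds two batches of size $B=d$. Both have design matrix $\mathbf X$, and their label vectors are $\pm\frac\sigma2\mathbf X\mathbf 1$. Each step uses one of the two batches, chosen by an independent fair coin.

The batch gradients are $2\theta\mp\sigma\mathbf 1$. Thus $\theta_c^*=0$, $K=2E$, $\mathbf A=(1-2\eta)\mathbf I$, and Assumption 2 holds. Choose $\eta\in(0,1/2)$ with $(1-2\eta)^K=1-w$, so that Assumption 1 holds and $\mathbf W=w\mathbf I$.

Choose $\sigma$ so that $\tau=\min\{1,\rho\}/2$. Put $\mu=\max\{1,\rho\}$ and $\underline\lambda=1/(4\mu^2)$, so that $\tau/\sqrt{\underline\lambda}=\rho$ as required. With $\mathbf v=\mathbf 1/\sqrt d$, the vectors $\xi_t$ are i.i.d., bounded and centered. Their covariance is $s^2\mathbf v\mathbf v^T$, where

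$$s^2=\eta^2\sigma^2d\sum_{k=0}^{K-1}(1-2\eta)^{2k}\in[\tau^2/4,\ \tau^2].$$

Let $w\theta^t$ cycle through the $2d$ points obtained by adding $\pm\sqrt d$ to one coordinate of $\mu\mathbf v$. This sequence is deterministic, so Assumption 3 holds. The points have mean $\mu\mathbf v$ and covariance $\mathbf I$. Since $\mathbf u_t=w\theta^t+\xi_t$, the strong law of large numbers gives

$$\bar\theta\to\mu\mathbf v/w,\qquad\bar{\mathbf u}\to\mu\mathbf v,\qquad\mathbf C_{\theta u}\to\mathbf I/w,\qquad\mathbf C_{uu}\to\mathbf I+s^2\mathbf v\mathbf v^T.$$

Hence $\Theta_{\rm out}^T\Theta_{\rm out}/n$ converges. The quadratic form of its limit at $(\mathbf z,\beta)\in\mathbb R^d\times\mathbb R$ is at least $F=\|\mathbf z\|^2+(\mu\mathbf v^T\mathbf z+\beta)^2$. Moreover,

$$\|\mathbf z\|^2+\beta^2\le(1+2\mu^2)\|\mathbf z\|^2+2(\mu\mathbf v^T\mathbf z+\beta)^2\le3\mu^2F.$$

The smallest eigenvalue of the limit is thus at least $1/(3\mu^2)>\underline\lambda$, and Assumption 4 holds for all large $n$. Finally, (4) and $s^2\le1/4$ give

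$$\lim_{n\to\infty}\|\hat\theta_c^*\|=\frac{\mu s^2}{w(1+s^2)}\ge\frac{\mu\tau^2}{5w}=\frac{\min\{\rho,\rho^2\}}{20\,w}.\qquad∎$$

### A.3 Proof of Proposition 3

*Proof.* We keep the notation of Appendix A.1 and work on the event (11).

(a) The weights of Alg. 1 are $\tilde{\mathbf a}=\mathbf P\mathbf Z(\mathbf Z^T\mathbf P\mathbf Z)^{-1}\mathbf f$. They satisfy $\mathbf Z^T\tilde{\mathbf a}=\mathbf f$, so (8) holds for $\tilde\theta_c^*$ and $\tilde{\mathbf a}$. They also satisfy $\|\tilde{\mathbf a}\|^2\le1/(n\underline\lambda)$ and $\mathbf P\tilde{\mathbf a}=\tilde{\mathbf a}$. Therefore

$$w\|\tilde\theta_c^*-\theta_c^*\|\le\|(\mathbf P\Xi)^T\tilde{\mathbf a}\|\le\kappa_P\le9\rho\varepsilon.$$

(b) By (11), $\kappa^2\le162\rho^2\le1/2$. By (9),

$$\mathbf Z^T\mathbf P\mathbf Z=\mathbf Z^T\mathbf Z-\mathbf Z^T(\mathbf I-\mathbf P)\mathbf Z\succeq\big(n\underline\lambda-\|\Xi\|^2\big)\mathbf I\succeq\tfrac12n\underline\lambda\,\mathbf I.$$

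The argument of (a) then applies with $\underline\lambda/2$, at the cost of a factor $\sqrt2$. ∎

**About the Need for a Modified Assumption.** For $h\in\{1/2,1\}$, consider a client with the two samples $((1,h),\,1/h)$ and $((1,-h),\,-1/h)$. She uses $B=2$, $E=1$ and $\eta=1/2$, and adds an independent uniform sign to each coordinate of her gradient. She always receives the model $0$. Assumptions 1–3 hold with $\sigma=1$.

Her true gradient at $0$ is $(0,-2)^T$ for both values of $h$, so the messages have the same law in both cases. The updates are i.i.d. with covariance $\mathbf I/4$. Almost surely, Assumption 4 therefore holds for all large $n$, with a $\underline\lambda$ that does not depend on $h$. Yet $\theta_c^*=(0,h^{-2})^T$, so the two optimal models are at distance $3$. No estimator computed from the messages can converge to both.
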